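\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{A\hspace{-3pt}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Kp}{\mathcal{K}_{\mathrm{prox}}}
\newcommand{\Kh}{\mathcal{K}_{\mathsf{h}}}
\newcommand{\Kmc}{\mathcal{K}_{\mathsf{MC}}}
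\newcommand{\PS}{\texttt{3P-SPIDER}}
\newcommand{\ML}{\texttt{ML-SPIDER}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{Multilevel Variable Metric Proximal Gradient with optimal Monte Carlo complexity for non-convex composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite sum non-convex composite optimization when the $n$ preconditioned forward operators are approximated by Monte Carlo. The \PS\ algorithm of Fort and Moulines reaches an $\epsilon$-stationary point with $O(1/\epsilon)$ proximal steps, $O(\sqrt n/\epsilon)$ calls to the operators and $O(\sqrt n/\epsilon^2)$ Monte Carlo draws. We extend their convergence theorem to control variates organized along an arbitrary forest, with constant step sizes and a quadratic dependence on the bias. On a dyadic tree, the number of draws falls to $O(n+\epsilon^{-2})$ while the two other costs are preserved. More generally, suppose that the difference of an operator at two points at distance $r$ is estimated with standard deviation $\varphi(r)$. We show that the noise costs $\epsilon^{-3/2}(\int_{\sqrt\epsilon}^\infty\varphi(r)r^{-3/2}\,dr)^2$ draws, and we prove a lower bound of the same order for every bounded non-decreasing concave $\varphi$ and every randomized algorithm. Hence the rate $\epsilon^{-3/2}$, known under mean-squared smoothness, holds for all H\"older exponents above $1/2$, and the exact rate at exponent $1/2$ is $\epsilon^{-3/2}\log^2(1/\epsilon)$. The latter upper bound applies to Expectation Maximization with coupled Metropolis--Hastings samplers.
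\end{abstract}

\section{Introduction}

Many estimators in large scale Statistics are computed by searching for a stationary point of a penalized criterion $W+g$, that is, by solving
\begin{equation}\label{eq:problem}
0\in\nabla W(s)+\partial g(s),\qquad s\in\R^q .
\end{equation}
Here $W$ is smooth and possibly non-convex, and $g$ is convex with domain $\Sset$. We consider the situation where $W$ is known through $n$ preconditioned operators $\h_i$, one per example:
\begin{equation}\label{eq:field}
\nabla W(s)=-\B(s)\,\h(s),\qquad \h=\frac1n\sum_{i=1}^n\h_i ,
\end{equation}
where $\B(s)$ is positive definite and each $\h_i(s)$ is an integral to be estimated by simulation. An algorithm is asked to bring the expected squared proximal gradient below $\epsilon$. It then has three costs: {\sf (c1)} the number $\Kp$ of proximal steps; {\sf (c2)} the number $\Kh$ of calls to one of the examples; {\sf (c3)} the total number $\Kmc$ of Monte Carlo draws made during these calls.

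\citet{FM} proposed \PS\ for this problem and bounded its error in their Theorem~4.1. For unbiased Monte Carlo sums they deduced $\Kp=O(1/\epsilon)$, $\Kh=O(\sqrt n/\epsilon)$ and $\Kmc=O(\sqrt n/\epsilon^2)$. The factor $\sqrt n$ in $\Kmc$ comes from the control variate, which adds up the Monte Carlo errors of $\sqrt n$ consecutive iterations. For biased sums, their bound is of first order in the bias and needs decreasing step sizes. They also observed numerically that correlating the simulations at successive iterates is beneficial, an effect which their theorem does not quantify. This paper determines the optimal value of $\Kmc$, with or without correlation, and shows that reaching it does not increase the order of the two other costs.

\bigskip

The first contribution is a convergence theorem in which each estimate of $\h$ may be built from any earlier one (Theorem~\ref{th:main}). It covers \PS, for which it allows constant step sizes and makes the bias a second order term.

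\bigskip

The second contribution is a complexity bound for a multilevel choice of the control variates, called \ML\ (Theorem~\ref{th:upper}). Let $\varphi(r)$ bound the standard deviation of a single-draw estimate of $\h_i(s)-\h_i(s')$ when $\|s-s'\|=r$, and set
\begin{equation}\label{eq:I}
\I(\rho)=\int_\rho^\infty\frac{\varphi(r)}{r^{3/2}}\,dr .
\end{equation}
For unbiased approximations, the same run satisfies
\[
\Kp=O\Big(\frac1\epsilon\Big),\qquad \Kh=O\Big(n+\frac{\sqrt n}\epsilon\Big),\qquad
\Kmc=O\Big(n+\frac{\sqrt n}\epsilon+\frac{\I(\sqrt\epsilon)^2}{\epsilon^{3/2}}\Big).
\]
The setting of \citet{FM} is that of a constant $\varphi$, and then $\Kmc=O(n+\epsilon^{-2})$. If $\varphi(r)=1\wedge r^\alpha$, the last term has order $\epsilon^{\alpha-2}$ for $\alpha<1/2$, order $\epsilon^{-3/2}\log^2(1/\epsilon)$ for $\alpha=1/2$, and order $\epsilon^{-3/2}$ for $\alpha>1/2$.

\bigskip

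The third contribution is a matching lower bound for every $\varphi$ (Theorem~\ref{th:lower}). In particular, the squared logarithm cannot be removed. To our knowledge, the minimax rate was previously known only for $\alpha=0$ and $\alpha=1$ \citep{ACDFSW}.

\bigskip

Section~\ref{sec:examples} reviews earlier work through two examples, and Section~\ref{sec:algo} describes the algorithm. The three theorems are stated in Section~\ref{sec:theory}. In Section~\ref{sec:appli}, we show that coupled Markov chain Monte Carlo (MCMC) samplers have exponent $1/2$, so that $O(\epsilon^{-3/2}\log^2(1/\epsilon))$ transitions suffice whatever $n$. Section~\ref{sec:proofs} and the Appendix contain the proofs.

\bigskip

{\bf Notations.} $\ps\cdot\cdot$ and $\|\cdot\|$ are the Euclidean product and norm. For a positive definite $B$, $\ps xy_B=\ps{Bx}y$ and $\|x\|_B^2=\ps xx_B$. The variance of a random vector is $\Var(U)=\E\|U-\E U\|^2$. We write $a\wedge b$ for the minimum, $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The symbol $O(\cdot)$ only displays the dependence on $n$ and $\epsilon$.

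\section{Motivating examples}\label{sec:examples}

\subsection{Proximal-Gradient algorithms with noisy gradients}

Let $W=n^{-1}\sum_iW_i$, let $\B$ be the identity and $\h_i=-\nabla W_i$. With exact gradients, the recursive estimator of \citet{SARAH} and \citet{SPIDER} gives $\Kh=O(n+\sqrt n/\epsilon)$; see \citet{Boost} for the composite case. \citet{PTJ} proved that this is optimal among randomized algorithms, even if each $W_i$ is smooth. They list noisy finite sum oracles among the open directions.

With noisy gradients, {\sf (c2)} and {\sf (c3)} differ. In federated learning, for instance, they count the messages and the local samples. If the noise only has a bounded variance, order $\epsilon^{-2}$ draws are necessary \citep{ACDFSW}. For $n\le1/\epsilon$, this order is attained by the mini-batch method of \citet{GLZ} with $n/\epsilon$ calls, and, when $g=0$, by {\tt SCAFFOLD} \citep{SCAFFOLD} with $n^{2/3}/\epsilon$ calls. \PS\ has the optimal number of calls but not of draws. \ML\ is optimal for both.

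If the stochastic gradients are Lipschitz in mean square, which is the case $\alpha=1$, the optimal number of draws is $\epsilon^{-3/2}$ \citep{SPIDER,ACDFSW}. Our results show that any exponent $\alpha>1/2$ is enough for this rate, and that $\alpha=1/2$ is not.

\subsection{Expectation Maximization with a Monte Carlo E-step}

For a latent variable model in a curved exponential family, Expectation Maximization (EM) can be run on the sufficient statistic $s$. It is then of the form \eqref{eq:problem}--\eqref{eq:field}, where $\h_i(s)+s$ is the posterior expectation of the statistic of the $i$-th example \citep{DLM,FMW}. The posterior depends on $s$ and is usually sampled by MCMC.

For non-convex stochastic approximation driven by a parameter-dependent chain, the bounds of \citet{KMMW} and of \citet{GB} amount to $\epsilon^{-2}$ transitions, up to logarithms. The latter work uses multilevel Monte Carlo on the length of the chain, in order to reduce the bias; our levels are distances between iterates. Variance reduction along a chain which does not depend on the parameter is studied by \citet{ZPeng}. When the distribution depends on the parameter, can be sampled exactly, and has computable and well-behaved likelihood ratios, importance weights restore $\alpha=1$ \citep{XGG}.

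Running two samplers with common random numbers does not give $\alpha=1$ in general. An accept-reject step separates the chains with a probability of order $\|s-s'\|$, and they then differ by a quantity of order one. The natural exponent for MCMC is therefore the critical one, $\alpha=1/2$.

\section{The \ML\ algorithm}\label{sec:algo}

\begin{assumption}\label{A:g}
The function $g:\R^q\to(-\infty,+\infty]$ is convex and lower semicontinuous, and its domain $\Sset$ is not empty.
\end{assumption}
For $\gamma>0$ and $B$ positive definite, $\prox^B_{\gamma g}(s)$ is the minimizer of $\gamma g+\frac12\|\cdot-s\|_B^2$. We use two standard facts \citep[Lemma~6.1]{FM}. This map is $1$-Lipschitz for $\|\cdot\|_B$, and
\begin{equation}\label{eq:prox}
\mathsf p=\prox^B_{\gamma g}(s)\quad\Longleftrightarrow\quad\gamma^{-1}B(s-\mathsf p)\in\partial g(\mathsf p).
\end{equation}
Consequently, $s\in\Sset$ solves \eqref{eq:problem} if and only if the following quantity vanishes:
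\[
\Delta^\star_\gamma(s)=\gamma^{-2}\,\big\|\prox^{\B(s)}_{\gamma g}(s+\gamma\h(s))-s\big\|^2_{\B(s)} .
\]

\subsection{Variance reduction along a forest}

Split the iterations $\{0,\dots,K-1\}$ into a set $\mathcal R$ of roots, which contains $0$, and its complement $\mathcal N$. Give each $k\in\mathcal N$ a parent $p(k)<k$. We write $a\preceq k$ if $a$ is $k$ or an ancestor of $k$. Algorithm~\ref{algo} estimates $\h(\hS_k)$ by correcting the estimate obtained at the parent of $k$. The forest, the step sizes and the batch sizes are deterministic. \PS\ corresponds to a union of paths: $p(k)=k-1$, with a new root every $k^{\rm in}$ iterations.

\begin{algorithm}[ht]
\caption{Variable Metric Proximal Gradient with control variates on a forest}\label{algo}
\begin{algorithmic}[1]
\Require A forest $(\mathcal R,\mathcal N,p)$, positive step sizes $\gamma_0,\dots,\gamma_{K-1}$, a point $\hS_0\in\Sset$.
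\For{$k=0,\dots,K-1$}
\State Let the batch $\mathcal B_k$ be $\{1,\dots,n\}$, or a uniform sample from this set.
\If{$k\in\mathcal R$}
\State $\Sm_k=|\mathcal B_k|^{-1}\sum_{i\in\mathcal B_k}\delta_{k,i}$, where $\delta_{k,i}$ approximates $\h_i(\hS_k)$.
\Else
\State $\Sm_k=\Sm_{p(k)}+|\mathcal B_k|^{-1}\sum_{i\in\mathcal B_k}\delta_{k,i}$, where $\delta_{k,i}$ approximates $\h_i(\hS_k)-\h_i(\hS_{p(k)})$.
\EndIf
\State $\hS_{k+1}=\prox^{\B(\hS_k)}_{\gamma_kg}(\hS_k+\gamma_k\Sm_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{\ML}\label{sec:tree}

Let $K=2^J$ and $\mathcal R=\{0\}$. The \emph{level} of $k\ge1$ is the largest $j$ such that $2^j$ divides $k$, and its parent is $p(k)=k-2^j$. The root has level $J$. \ML\ is Algorithm~\ref{algo} on this tree, with a batch size $b_j$ and a number $m_j$ of draws per call which depend on the level only.

Passing to the parent erases the last non-zero binary digit. Therefore:
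\begin{itemize}
\item[\sf (t1)] the nodes $a\preceq k$ have distinct levels;
\item[\sf (t2)] there are at most $K2^{-j}$ nodes $a$ of level $j$, and for each of them, $a\preceq k$ if and only if $a\le k<a+2^j$;
\item[\sf (t3)] for a given level $j<J$, the intervals $[p(a),a)$ are disjoint.
\end{itemize}
Only the pairs $(\hS_a,\Sm_a)$ with $a\preceq k$ have to be stored, and there are at most $J+1$ of them.

The dyadic recursion itself is not new. Nested reference points were introduced by \citet{SNVRG}. Binary trees were used by \citet{AFKT}, and by \citet{Arora} in the non-convex case, to limit the accumulation of privacy noise when each loss is smooth. Our allocation of the draws among the levels follows the principle of multilevel Monte Carlo \citep{Giles}, where three regimes also arise.

\section{Non-asymptotic convergence analysis}\label{sec:theory}

The next two assumptions are those of \citet{FM}, except that the Lipschitz condition is only required on average.

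\begin{assumption}\label{A:L}
There is $L>0$ such that $n^{-1}\sum_i\|\h_i(s)-\h_i(s')\|^2\le L^2\|s-s'\|^2$ for all $s,s'\in\Sset$.
\end{assumption}

\begin{assumption}\label{A:W}
$W$ is continuously differentiable on $\Sset$, its gradient is $L_W$-Lipschitz on $\Sset$, and \eqref{eq:field} holds. For $s\in\Sset$, the eigenvalues of $\B(s)$ lie in $[v_{\min},v_{\max}]\subset(0,\infty)$. Finally, $(W+g)(\hS_0)-\inf_\Sset(W+g)\le\Phi_0<\infty$.
\end{assumption}

Let $\F_k$ be generated by the variables drawn before iteration $k$, so that $\hS_k$ is $\F_k$-measurable. Set $\Err_k=\Sm_k-\h(\hS_k)$. For $k\in\mathcal N$, the new error made at iteration $k$ is $\eta_k=\Err_k-\Err_{p(k)}$.

\begin{assumption}\label{A:err}
For each $k\in\mathcal N$, there are constants $\beta_k,u_k,\ell_k\ge0$ such that, almost surely,
\[
\|\E[\eta_k\mid\F_k]\|\le\beta_k,\qquad\Var(\eta_k\mid\F_k)\le u_k+\ell_k\|\hS_k-\hS_{p(k)}\|^2 .
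\]
\end{assumption}

As in \citet{FM}, we control both $\Delta^\star_k=\Delta^\star_{\gamma_k}(\hS_k)$ and the gap between the actual and the ideal updates,
\[
\mathcal D^\star_k=\gamma_k^{-2}\big\|\hS_{k+1}-\prox^{\B(\hS_k)}_{\gamma_kg}(\hS_k+\gamma_k\h(\hS_k))\big\|^2_{\B(\hS_k)} .
\]

\begin{theorem}\label{th:main}
Assume A\ref{A:g}, A\ref{A:W} and A\ref{A:err}. Set $\Gamma_a=\sum_{k:\,a\preceq k}\gamma_k$ and suppose that
\[
\Lambda:=\max_{0\le k<K}\ \frac{\gamma_k}{v_{\min}}\Big(L_W+2v_{\max}\sum_{a\in\mathcal N:\ p(a)\le k<a}(a-p(a))\,\Gamma_a\ell_a\Big)<1 .
\]
Then, whatever the estimates $\Sm_a$ used at the roots, Algorithm~\ref{algo} satisfies
\[
(1-\Lambda)\sum_{k=0}^{K-1}\gamma_k\,\E[\Delta_k^\star+\mathcal D^\star_k]\le10\,(\Phi_0+R),
\]
where
\[
R=v_{\max}\Big\{\sum_{a\in\mathcal R}\Gamma_a\E\|\Err_a\|^2+\sum_{a\in\mathcal N}\Gamma_au_a+\sum_{k=0}^{K-1}\gamma_k\Big(\sum_{a\in\mathcal N:\,a\preceq k}\beta_a\Big)^2\Big\}.
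\]
\end{theorem}
The proof is in Section~\ref{sec:proof:main}.

\bigskip

{\bf The case of \PS.} \citet{FM} bound the mean bias of the $\delta_{k,i}$ by $C_b/m$, their mean variance by $C_v/M$, and the empirical variance of their biases by $C_{vb}^2/\bar M^2$. With batches of size $b$, A\ref{A:L} and Lemma~\ref{lem:batch} give A\ref{A:err} with
\[
\beta_k=\frac{C_b}m,\qquad u_k=\frac2b\Big(\frac{C_v}M+\frac{C_{vb}^2}{\bar M^2}\Big),\qquad\ell_k=\frac{2L^2}b .
\]
For step sizes which are non-increasing along each path, $\Lambda$ is at most twice the maximum of the quantities that their Theorem~4.1 requires to be below $1/2$. Their conditions thus imply ours, and their decay condition $\gamma_{k+1}(1+2C_b/m)\le\gamma_k$ is not needed. After normalization by $\sum_k\gamma_k$, their term $k^{\rm in}C_b/m$ is replaced by its square, and their term $k^{\rm in}C_{vb}/(\sqrt b\,\bar M)$ disappears.

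\bigskip

{\bf Monte Carlo oracles.} A \emph{call} has input $(i,s,s',m)$ or $(i,s,m)$, with $s,s'\in\Sset$ and $m$ a positive integer. It costs $m$ \emph{draws}. It returns $\h_i(s)-\h_i(s')+\xi_i$ in the first case and $\h_i(s)+\xi_i$ in the second. Its \emph{range} is $r=\|s-s'\|$ in the first case and $r=\infty$ in the second.

\begin{assumption}\label{A:oracle}
Each call uses fresh independent randomness, and the law of $\xi_i$ depends only on the input. There are a non-increasing function $C_b\ge0$ and a bounded, non-decreasing, concave function $\varphi:[0,\infty)\to[0,\infty)$ such that, for all points and all $m$, the vector $\mu=n^{-1}\sum_i\E\xi_i$ satisfies
\[
\|\mu\|\le\frac{C_b(m)}m,\qquad\frac1n\sum_{i=1}^n\E\|\xi_i-\mu\|^2\le\frac{\varphi(r)^2}m .
\]
Here $\varphi(\infty)=\sigma:=\sup\varphi$.
\end{assumption}

The Monte Carlo sums considered by \citet{FM}, for which $m=M=\bar M$, correspond to a constant $C_b$ and to $\varphi^2\equiv C_v+C_{vb}^2$. A modulus $\varphi$ which is small near zero expresses that the simulations at $s$ and $s'$ are correlated.

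\bigskip

{\bf Complexity analysis.} Set $V=\sup_{s\in\Sset}n^{-1}\sum_i\|\h_i(s)-\h(s)\|^2$. We allow $V=\infty$, in which case $N=n$ below.

\begin{theorem}\label{th:upper}
Assume A\ref{A:g}, A\ref{A:L}, A\ref{A:W} and A\ref{A:oracle}. Let $\gamma=v_{\min}/(4L_W)$, let $0<\epsilon\le\Phi_0/\gamma$, and set
\[
N=n\wedge\Big(1+\Big\lfloor\frac{v_{\max}V}\epsilon\Big\rfloor\Big),\qquad
m_\epsilon=\min\Big\{m\ge1:\frac{C_b(m)}m\le\sqrt{\frac\epsilon{v_{\max}}}\Big\},\qquad
\rho=\gamma\sqrt{\frac\epsilon{v_{\min}}} .
\]
Run \ML\ with the constant step size $\gamma$ and the parameters $J,b_j,m_j$ of Section~\ref{sec:proof:upper}. Let $\tau$ be uniform on $\{0,\dots,K-1\}$ and independent of the run. Then $\E[\Delta^\star_\tau+\mathcal D^\star_\tau]\le\epsilon$, and
\begin{gather*}
\Kp\lesssim\frac{L_W\Phi_0}{v_{\min}\epsilon},\qquad
\Kh\lesssim\overline{\mathcal K}:=N+\frac{\Phi_0}\epsilon\Big(\frac{L_W}{v_{\min}}+L\sqrt{\frac{v_{\max}N}{v_{\min}}}\Big),\\
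\Kmc\lesssim m_\epsilon\overline{\mathcal K}+\frac{v_{\max}\sigma^2}\epsilon+\frac{v_{\max}\Phi_0}{\sqrt{v_{\min}}}\,\frac{\I(\rho)^2}{\epsilon^{3/2}} .
\end{gather*}
\end{theorem}

Consider first $\varphi\equiv\sigma$, so that $\I(\rho)^2=4\sigma^2/\rho$. For unbiased sums, $m_\epsilon=1$ and $\Kmc=O(n+\epsilon^{-2})$. For biased sums, $m_\epsilon=O(\epsilon^{-1/2})$, and $\Kmc=O(\epsilon^{-2})$ as soon as $n\le1/\epsilon$ or $V=O(1)$. In comparison, with $b$ and $k^{\rm in}$ of order $\sqrt n$, the term $k^{\rm in}C_b/m$ in the bound of \citet{FM} calls for $m$ of order $\sqrt n/\epsilon$, that is, for $n/\epsilon^2$ draws.

Consider next $\varphi(r)=\sigma(1\wedge r^\alpha)$ with $\alpha\in(0,1]$. For $\rho\le1$ we have $\I(\rho)=\sigma(2+\int_\rho^1r^{\alpha-3/2}dr)$, which gives the three regimes of Table~\ref{table}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Method & Oracle & $\Kh$ & $\Kmc$\\
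\hline\hline
Mini-batch & unbiased, $\alpha=0$ & $n/\epsilon$ & $\epsilon^{-2}$\\
{\tt SCAFFOLD} & unbiased, $\alpha=0$ & $n^{2/3}/\epsilon$ & $\epsilon^{-2}$\\
\PS & unbiased, $\alpha=0$ & $\sqrt n/\epsilon$ & $\sqrt n\,\epsilon^{-2}$\\
\PS & biased, $\alpha=0$ & $\sqrt n/\epsilon$ & $n\,\epsilon^{-2}$\\
\hline
\ML & biased or unbiased, $\alpha=0$ & $\sqrt n/\epsilon$ & $\epsilon^{-2}$\\
\ML & unbiased, $0<\alpha<1/2$ & $\sqrt n/\epsilon$ & $\epsilon^{\alpha-2}$\\
\ML & unbiased, $\alpha=1/2$; or coupled MCMC & $\sqrt n/\epsilon$ & $\epsilon^{-3/2}\log^2(1/\epsilon)$\\
\ML & unbiased, $1/2<\alpha\le1$ & $\sqrt n/\epsilon$ & $\epsilon^{-3/2}$\\
\hline
\end{tabular}
\caption{Orders of the upper bounds when $n\le1/\epsilon$. The case $\alpha=0$ is that of a constant $\varphi$.}\label{table}
\end{table}

{\bf Optimality.} The last term of the bound on $\Kmc$ is necessary, for every modulus.

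\begin{theorem}\label{th:lower}
There is a universal constant $c>0$ with the following property. Let $n\ge1$, $L,\Phi_0>0$ and $0<\epsilon\le cL\Phi_0$, and let $\varphi\not\equiv0$ be as in A\ref{A:oracle}. There exist a dimension $q$, a compact convex set $\Sset\subset\R^q$ containing $\hS_0=0$, and a finite family of problems such that:
\begin{enumerate}
\item each problem satisfies A\ref{A:g}, A\ref{A:L}, A\ref{A:W} and A\ref{A:oracle}, where $g$ is the $\{0,+\infty\}$-valued indicator of $\Sset$, $\B$ is the identity, $L_W=L$, $\h_1=\dots=\h_n$ and $C_b=0$;
\item if a randomized algorithm accesses the problem through the oracle only, uses at most
\[
c\,\Phi_0\,\epsilon^{-3/2}\,\I(\sqrt\epsilon/L)^2
\]
draws and returns $\hat s\in\Sset$, then on one of these problems $\E[\Delta^\star_\gamma(\hat s)]>\epsilon$ for all $\gamma\in(0,1/L]$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:proof:lower}. As usual for such bounds, the dimension grows with the budget. The hard problems are constrained, and the worst case is taken over all the oracles allowed by A\ref{A:oracle}. We make no claim of optimality within a smaller class, such as the samplers of Section~\ref{sec:appli}.

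The terms which depend on $n$ are covered by \citet[Theorem~3.1]{PTJ}. That theorem provides universal constants $n_0,c_0,p_0>0$ such that the following holds for $n\ge n_0$, $\epsilon'\le c_0L\Phi_0$ and fixed $\delta\in(0,p_0)$. On averages $W$ of $n$ functions with $L$-Lipschitz gradients and with initial gap at most $\Phi_0$, a randomized algorithm needs $\Omega(n+\sqrt nL\Phi_0/\epsilon')$ exact component queries to ensure $\|\nabla W(\hat s)\|^2\le\epsilon'$ with probability $1-\delta$. Combining the two lower bounds gives the following result, proved in Section~\ref{sec:proof:minimax}.

\begin{corollary}\label{cor:minimax}
Consider all the problems, in all dimensions, satisfying A\ref{A:g}, A\ref{A:L}, A\ref{A:W} and A\ref{A:oracle} with $\B$ the identity, $L_W=L$, $C_b=0$ and a given $\varphi\not\equiv0$. Let $n\ge n_0$, and let $\epsilon$ be smaller than a threshold depending only on $(L,\Phi_0,\varphi)$. The minimax numbers of calls and of draws needed to ensure $\E[\Delta^\star_{1/(4L)}(\hat s)]\le\epsilon$ are
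\[
\Kh\asymp n+\frac{\sqrt nL\Phi_0}\epsilon,\qquad
\Kmc\asymp n+\frac{\sqrt nL\Phi_0}\epsilon+\frac{\Phi_0\,\I(\sqrt\epsilon/L)^2}{\epsilon^{3/2}},
\]
and \ML\ attains both in the same run.
\end{corollary}

\section{Application: EM with coupled MCMC samplers}\label{sec:appli}

\subsection{The MCMC approximation of $\h_i$}

Suppose that $\h_i(s)=\int H_{s,i}\,d\pi_{s,i}$, where the probability $\pi_{s,i}$ is invariant for a Markov kernel $P_{s,i}$ on a Polish space.

\begin{assumption}\label{A:mcmc}
There are $H_\star,L_H,L_P>0$ and $\varrho\in(0,1)$ such that, for all $i$ and all $s,s'\in\Sset$:
\begin{enumerate}
\item[a)] $\|H_{s,i}(z)\|\le H_\star$ and $\|H_{s,i}(z)-H_{s',i}(z)\|\le L_H\|s-s'\|$ for all $z$;
\item[b)] one can simulate a Markov chain $(Z_l,Z_l')$ whose transition from any $(z,z')$ is a coupling of $P_{s,i}(z,\cdot)$ and $P_{s',i}(z',\cdot)$, with $\PP_{z,z'}(Z_1\ne Z_1')\le\varrho\,1_{z\ne z'}+L_P\|s-s'\|$.
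\end{enumerate}
\end{assumption}

The call $(i,s,s',m)$ starts both chains at the same fixed point and returns
\begin{equation}\label{eq:mcmc}
\frac1m\sum_{l=m+1}^{2m}\big\{H_{s,i}(Z_l)-H_{s',i}(Z_l')\big\}.
\end{equation}
The call $(i,s,m)$ omits the second chain. A call thus makes at most $4m$ transitions.

\begin{proposition}\label{prop:mcmc}
Under A\ref{A:mcmc}, we have $V\le H_\star^2$, A\ref{A:L} holds with $L=L_H+2H_\star L_P/(1-\varrho)$, and A\ref{A:oracle} holds with
\[
C_b(m)=\frac{4H_\star\varrho^m}{1-\varrho},\qquad\varphi(r)^2=\frac{16H_\star}{1-\varrho}\,(Lr\wedge2H_\star).
\]
\end{proposition}
The proof is in Appendix~\ref{app}. In Theorem~\ref{th:upper} we then have $N=O(n\wedge\epsilon^{-1})$, while $m_\epsilon$ and $\I(\rho)$ are $O(\log(1/\epsilon))$. This yields the following bounds.

\begin{corollary}\label{cor:mcmc}
Under A\ref{A:g}, A\ref{A:W} and A\ref{A:mcmc}, \ML\ reaches $\E[\Delta^\star_\tau+\mathcal D^\star_\tau]\le\epsilon$ with $O(1/\epsilon)$ proximal steps, $O(\sqrt{n\wedge\epsilon^{-1}}/\epsilon)$ calls and $O(\epsilon^{-3/2}\log^2(1/\epsilon))$ Markov transitions.
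\end{corollary}

\subsection{The independence sampler}\label{sec:imh}

Let $\pi_{s,i}$ be proportional to $\omega_{s,i}\,Q_i$, where $Q_i$ is a probability that can be sampled and $0<\omega_{s,i}\le1$. Suppose that $s\mapsto\log\omega_{s,i}(z)$ is $L_\omega$-Lipschitz, and that $\int\omega_{s,i}\wedge\omega_{s',i}\,dQ_i\ge1-\varrho$, for all $i,z,s,s'$. Run two Metropolis--Hastings chains with the same proposal $Y\sim Q_i$ and the same uniform variable.

The acceptance probability $1\wedge(\omega_{s,i}(Y)/\omega_{s,i}(z))$ is at least $\omega_{s,i}(Y)$. Hence both chains move to $Y$ with probability at least $1-\varrho$. The acceptance probability is also $2L_\omega$-Lipschitz in $s$, so two chains in the same state separate with probability at most $2L_\omega\|s-s'\|$. Thus A\ref{A:mcmc}-b) holds with $L_P=2L_\omega$.

\subsection{Logistic regression with random effects}

In the model of \citet[Section~5]{FM}, the label $y_i\in\{-1,1\}$ follows a logistic regression on $X_i\ne0$. The regression vector is Gaussian with covariance $\sigma_0^2$ times the identity, and its mean is estimated under a ridge penalty. For EM, $\B$ is a constant matrix $B$ and $g$ is the indicator of a compact ellipsoid. After their integration by parts (their Lemma~5.2), standardizing the latent variable puts $\h_i$ in the form above, with $Q_i$ the standard Gaussian distribution on $\R$ and
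\begin{align*}
\omega_{s,i}(z)&=\big(1+\exp(-y_i\ps{X_i}{Bs}-y_i\sigma_0\|X_i\|z)\big)^{-1},\\
H_{s,i}(z)&=-s+\frac{\ps{X_i}{Bs}}{\sigma_0^2\|X_i\|^2}X_i+y_i\,(1-\omega_{s,i}(z))\,X_i .
\end{align*}
Both $\omega_{s,i}$ and $\log\omega_{s,i}$ are $\|BX_i\|$-Lipschitz in $s$. Since $\Sset$ is compact, $H_{s,i}$ is bounded and $\omega_{s,i}$ is bounded away from zero on $[-1,1]$, uniformly in $s$. By Section~\ref{sec:imh}, A\ref{A:mcmc} holds, and $\nabla W=-B\h$ is then Lipschitz. Corollary~\ref{cor:mcmc} applies, with constants which do not depend on $n$ if the covariates are bounded.

\section{Proof of Section~\ref{sec:theory}}\label{sec:proofs}

\subsection{Notations}

Set $\Phi=W+g$, $B_k=\B(\hS_k)$, $G_k=(\hS_{k+1}-\hS_k)/\gamma_k$ and $d_k=\E\|G_k\|_{B_k}^2$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:batch}
Let $z_1,\dots,z_n$ be vectors with mean $\bar z$. Suppose that each occurrence of $i$ in a batch independently returns a copy of $z_i+\xi_i$. Set $\mu=n^{-1}\sum_i\E\xi_i$ and $\varsigma^2=n^{-1}\sum_i\E\|\xi_i-\mu\|^2$. The average of the returned values has expectation $\bar z+\mu$. Its variance is at most $\varsigma^2/n$ for the full batch, and at most
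\[
\frac2b\Big(\varsigma^2+\frac1n\sum_{i=1}^n\|z_i-\bar z\|^2\Big)
\]
for a uniform batch of size $b$, with or without replacement.
\end{lemma}
\begin{proof}
The expectation follows from linearity. With $\mu_i=\E\xi_i$, we have $\varsigma^2=n^{-1}\sum_i\{\Var(\xi_i)+\|\mu_i-\mu\|^2\}$. Condition on the batch. The expected conditional variance is $(bn)^{-1}\sum_i\Var(\xi_i)$. The conditional expectation is the batch average of the $z_i+\mu_i$. Its variance is zero for the full batch. Otherwise it is at most $(bn)^{-1}\sum_i\|z_i-\bar z+\mu_i-\mu\|^2$, by the usual bound for a sample mean \citep[Lemma~7.1]{FM}. Conclude with $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$.
\end{proof}

\begin{lemma}\label{lem:phi}
Let $\varphi$ be as in A\ref{A:oracle}. For $\rho>0$, $r\ge0$ and $\lambda\ge1$,
\begin{gather*}
\varphi(r)^2\le\varphi(\rho)^2(1+r^2/\rho^2),\qquad\I(\rho)\le\sqrt\lambda\,\I(\lambda\rho),\\
\sqrt\rho\,\I(\rho)\le\sum_{j\ge0}2^{-j/2}\varphi(2^j\rho)\le2\sqrt\rho\,\I(\rho).
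\end{gather*}
\end{lemma}
\begin{proof}
The function $\varphi$ is non-decreasing and $\varphi(r)/r$ is non-increasing. This gives the first inequality. The second follows from a change of variable and $\varphi(\lambda r)\ge\varphi(r)$. For $x=2^j\rho$ and $r\in[x,2x]$, we have $\varphi(x)\le\varphi(r)\le\varphi(x)r/x$. So $\int_x^{2x}\varphi(r)r^{-3/2}dr$ lies between $(2-\sqrt2)\varphi(x)/\sqrt x$ and $(2\sqrt2-2)\varphi(x)/\sqrt x$. Sum over $j$.
\end{proof}

\subsection{Results on the variables $\Sm_k$}

\begin{proposition}\label{prop:err}
Assume A\ref{A:W} and A\ref{A:err}. Let $o$ be the root of the tree containing $k$, and $\mathcal A_k=\{a\in\mathcal N:a\preceq k\}$. If $\E\|\Err_o\|^2$ and $d_0,\dots,d_{k-1}$ are finite, then
\[
\frac12\E\|\Err_k\|^2\le\E\|\Err_o\|^2+\Big(\sum_{a\in\mathcal A_k}\beta_a\Big)^2+\sum_{a\in\mathcal A_k}\Big\{u_a+\frac{(a-p(a))\ell_a}{v_{\min}}\sum_{l=p(a)}^{a-1}\gamma_l^2d_l\Big\}.
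\]
\end{proposition}
\begin{proof}
Set $\zeta_a=\eta_a-\E[\eta_a\mid\F_a]$. By the Cauchy--Schwarz inequality,
\[
\|\hS_a-\hS_{p(a)}\|^2\le\frac{a-p(a)}{v_{\min}}\sum_{l=p(a)}^{a-1}\gamma_l^2\|G_l\|^2_{B_l},
\]
so $\E\|\zeta_a\|^2$ is at most the term in braces. Telescoping along the path from $o$ to $k$ gives
\[
\Err_k=\Big(\Err_o+\sum_{a\in\mathcal A_k}\zeta_a\Big)+\sum_{a\in\mathcal A_k}\E[\eta_a\mid\F_a].
\]
For $a\in\mathcal A_k$, the variables $\Err_o$ and $\zeta_{a'}$ with $a'<a$ are $\F_a$-measurable. The terms in the parenthesis are therefore orthogonal in $L^2$. The last sum has norm at most $\sum_{a\in\mathcal A_k}\beta_a$. Conclude with $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$.
\end{proof}

\subsection{A Lyapunov inequality for $W+g$}

The following descent inequality is classical; see for instance \citet{GLZ}.

\begin{lemma}\label{lem:lyap}
Assume A\ref{A:g} and A\ref{A:W}. Then
\begin{gather}
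\gamma_k\Big(1-\frac{\gamma_kL_W}{v_{\min}}\Big)\|G_k\|^2_{B_k}\le2\Phi(\hS_k)-2\Phi(\hS_{k+1})+\gamma_kv_{\max}\|\Err_k\|^2,\label{eq:lyap}\\
\Delta^\star_k+\mathcal D_k^\star\le2\|G_k\|^2_{B_k}+3v_{\max}\|\Err_k\|^2 .\label{eq:crit}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:prox}, $B_k(\Sm_k-G_k)\in\partial g(\hS_{k+1})$. Hence
\[
g(\hS_{k+1})\le g(\hS_k)+\gamma_k\ps{\Sm_k-G_k}{G_k}_{B_k}.
\]
Since $\Sset$ is convex, A\ref{A:W} gives
\[
W(\hS_{k+1})\le W(\hS_k)-\gamma_k\ps{\h(\hS_k)}{G_k}_{B_k}+\frac{L_W\gamma_k^2}{2v_{\min}}\|G_k\|^2_{B_k}.
\]
Add these inequalities and use $2\ps{\Err_k}{G_k}_{B_k}\le v_{\max}\|\Err_k\|^2+\|G_k\|^2_{B_k}$ to get \eqref{eq:lyap}. The proximity operator is $1$-Lipschitz, so $\mathcal D_k^\star\le v_{\max}\|\Err_k\|^2$. Together with $\Delta^\star_k\le2\|G_k\|^2_{B_k}+2\mathcal D^\star_k$, this gives \eqref{eq:crit}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof:main}

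We may assume $R<\infty$. Then every $d_k$ is finite, by induction. Indeed, if $d_l<\infty$ for $l<k$, Proposition~\ref{prop:err} shows that $\E\|\Err_l\|^2<\infty$ for $l\le k$. Summing \eqref{eq:lyap} from $0$ to $k$ gives $d_k<\infty$, because $\Phi$ is bounded from below and $\gamma_lL_W/v_{\min}\le\Lambda<1$.

Set
\[
X=\sum_k\gamma_kd_k,\qquad X'=\frac{L_W}{v_{\min}}\sum_k\gamma_k^2d_k,\qquad Y=v_{\max}\sum_k\gamma_k\E\|\Err_k\|^2 .
\]
Summing \eqref{eq:lyap} yields $X\le2\Phi_0+X'+Y$. Multiply the inequality of Proposition~\ref{prop:err} by $2v_{\max}\gamma_k$ and sum over $k$. A node $a$ receives the total weight $\Gamma_a$, so that
\[
Y\le2R+\frac{2v_{\max}}{v_{\min}}\sum_l\gamma_l^2d_l\sum_{a\in\mathcal N:\ p(a)\le l<a}(a-p(a))\Gamma_a\ell_a .
\]
By definition of $\Lambda$, this implies $X'+Y\le2R+\Lambda X$. Hence $(1-\Lambda)X\le2(\Phi_0+R)$ and $Y\le2R+\Lambda X$. By \eqref{eq:crit}, the left-hand side in the theorem is at most
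\[
(1-\Lambda)(2X+3Y)\le2(2+3\Lambda)(\Phi_0+R)+6(1-\Lambda)R\le10(\Phi_0+R).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:proof:upper}

{\bf The design parameters.} Set $A=1040$, $\bar\epsilon=\epsilon/v_{\max}$ and $\vartheta=\gamma^2v_{\max}/v_{\min}$, so that $\rho^2=\vartheta\bar\epsilon$. Let $K=2^J$ be the smallest power of two with $K\ge A\Phi_0/(\gamma\epsilon)$. Let $J_0$ be the largest $j\in\{0,\dots,J\}$ such that $\vartheta L^24^j\le N$, and $J_0=0$ if there is none. For $0\le j\le J$, define
\[
N_j=\begin{cases}\vartheta L^24^j&\text{if }j<J_0,\\N&\text{if }j\ge J_0,\end{cases}\qquad
\varphi_j=\begin{cases}\varphi(2^j\rho)&\text{if }j<J,\\\sigma&\text{if }j=J,\end{cases}\qquad
\varpi_j=2^{|j-J_0|/4}\wedge2^{j/2} .
\]
With $\Sigma=\sum_{j=0}^J2^{-j/2}\varphi_j$, we choose
\[
b_j=n\wedge\big\lceil A\,2^{|j-J_0|/2}N_j\big\rceil,\qquad
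m_j=\Big\lceil A\varpi_jm_\epsilon+\frac{A\,2^{j/2}\varphi_j\Sigma}{b_j\bar\epsilon}\Big\rceil .
\]
A node of level $j$ uses the full batch if $b_j=n$, and a uniform batch of size $b_j$ otherwise. Note that $\sum_j2^{-|j-J_0|/2}\le6$ and $\sum_j\varpi_j^{-1}\le16$.

\medskip

{\bf The condition A\ref{A:err}.} We index the constants by the level. Since $m_j\ge m_\epsilon$ and $C_b$ is non-increasing, the bias at level $j$ is at most
\[
\frac{C_b(m_\epsilon)}{m_j}\le\beta_{(j)}:=\frac{\sqrt{\bar\epsilon}}{A\varpi_j}.
\]
Set $\nu_j=\varphi_j^2/(b_jm_j)$. The second term in $m_j$ ensures that $\sum_j\nu_j\le\bar\epsilon/A$.

Let $k$ have level $j<J$ and set $r=\|\hS_k-\hS_{p(k)}\|$. Apply Lemma~\ref{lem:batch} conditionally on $\F_k$, with $z_i=\h_i(\hS_k)-\h_i(\hS_{p(k)})$. By Lemma~\ref{lem:phi}, $\varsigma^2/b_j\le\nu_j(1+4^{-j}r^2/\rho^2)$. If $b_j<n$, there is also the sampling term, which is at most $2(L^2r^2\wedge4V)/b_j$. For $j<J_0$ we use the bound $L^2r^2$. For $j\ge J_0$, the inequality $b_j<n$ forces $N<n$, hence $V\le N\bar\epsilon$, and we use the bound $4V$. In all cases A\ref{A:err} holds with
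\[
u_{(j)}=2\nu_j+\frac{8\bar\epsilon}A2^{-|j-J_0|/2},\qquad
\ell_{(j)}=\frac{2}{\vartheta4^j}\Big(\frac{\nu_j}{\bar\epsilon}+\frac{2^{-|j-J_0|/2}}A\Big).
\]
At the root, the same lemma with $z_i=\h_i(\hS_0)$ gives $\E\|\Err_0\|^2\le u_{(J)}+\beta_{(J)}^2$, since $J\ge J_0$.

\medskip

{\bf The accuracy.} By {\sf (t2)}, a node of level $j$ has $\Gamma_a=\gamma2^j$. By {\sf (t3)},
\[
\Lambda\le\frac14+2\vartheta\sum_{j<J}4^j\ell_{(j)}\le\frac14+\frac{28}A\le\frac12 .
\]
By {\sf (t1)} and {\sf (t2)},
\[
R\le v_{\max}\gamma K\Big\{\sum_{j\le J}u_{(j)}+\Big(\sum_{j\le J}\beta_{(j)}\Big)^2\Big\}\le\gamma K\epsilon\Big(\frac{50}A+\frac{256}{A^2}\Big)\le\frac{51\gamma K\epsilon}A .
\]
Since $\Phi_0\le\gamma K\epsilon/A$, Theorem~\ref{th:main} gives $\E[\Delta^\star_\tau+\mathcal D^\star_\tau]\le20\cdot52\,\epsilon/A=\epsilon$.

\medskip

{\bf The costs.} First, $\Kp=K\le2A\Phi_0/(\gamma\epsilon)$. Next, $\Kh\le\mathcal Q:=K\sum_j2^{-j}b_j\varpi_j$. We have $b_j\varpi_j\le2^{j/2}+A\,2^{3|j-J_0|/4}N_j$. Summing geometric series,
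\[
\mathcal Q\lesssim K+K\vartheta L^22^{J_0}1_{J_0\ge1}+KN2^{-J_0}.
\]
If $J_0\ge1$, then $\vartheta L^22^{J_0}\le L\sqrt{\vartheta N}$. If $J_0<J$, then $\vartheta L^24^{J_0+1}>N$, so $N2^{-J_0}\le2L\sqrt{\vartheta N}$. If $J_0=J$, then $KN2^{-J_0}=N$. Therefore $\mathcal Q\lesssim N+K+KL\sqrt{\vartheta N}\lesssim\overline{\mathcal K}$. Finally,
\[
\Kmc\le K\sum_j2^{-j}b_jm_j\le(A+1)m_\epsilon\mathcal Q+AK\Sigma^2/\bar\epsilon .
\]
By Lemma~\ref{lem:phi}, $K\Sigma^2\le2\sigma^2+8K\rho\,\I(\rho)^2$. It remains to note that $K\rho\le2A\Phi_0/\sqrt{v_{\min}\epsilon}$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:proof:lower}

From \citet{CDHS} we borrow the idea of a chain of hidden directions which must be discovered in order. From \citet{ACDFSW} we borrow the use of Bernoulli noise to delay each discovery. These constructions have a single length scale, whereas $\I$ adds up the contributions of all scales. We therefore introduce a visible \emph{clock} $t$, and hidden \emph{keys} which are renewed, at level $j$, whenever the clock advances by $2^j$. A new \emph{link} of the chain can only be seen by an algorithm which holds a fixed proportion of the current keys.

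\subsubsection*{The functions}

Fix integers $T,D\ge1$ and positive weights $w_j$ with sum one, indexed by a finite set of non-negative integers. Let $\mathbb B$ be the closed unit ball of $\R^D$. Let $\Sset_0$ be the set of the points $s=(t,x,y)$ with
\[
t\in[0,T],\qquad x_i\in\mathbb B\quad(1\le i\le T),\qquad y_{j,k}\in\sqrt{w_j}\,\mathbb B\quad(0\le k\le T).
\]
The blocks $x_i$ are the links and the blocks $y_{j,k}$ are the keys. Each block has a hidden vector, $\e_i$ or $\e_{j,k}$, taken in the canonical basis of $\R^D$. The \emph{values} of the blocks are
\[
\bar x_i=\ps{\e_i}{x_i}\in[-1,1],\qquad\bar y_{j,k}=\ps{\e_{j,k}}{y_{j,k}}/\sqrt{w_j}\in[-1,1],
\]
and we set $\bar x_0=1$.

Fix a non-decreasing $C^\infty$ function $\theta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\[
\Psi(v)=\theta(8v-1),\qquad\Theta(v)=\theta(4v-1),\qquad\psi(t)=\theta(2-|t|),\qquad\chi(t)=\theta(t+1)-\theta(t),
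\]
and $\Xi(t)=\int_{-\infty}^t\chi$. Thus $\Psi$ rises from $0$ to $1$ on $[1/8,1/4]$, and $\Theta$ does so on $[1/4,1/2]$. The function $\psi$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The function $\chi\ge0$ vanishes outside $(-1,1)$ and its integer translates sum to one, so $0\le\Xi\le1$. Set
\begin{gather*}
U_1=\sum_{j,k}w_j\psi(2^{-j}t-k)\Psi(\bar y_{j,k}),\quad
U_2=\sum_{i=0}^T\psi(t-i)\Psi(\bar x_i),\quad
U_3=\sum_{i=0}^T\psi(t-i)(1+\bar x_i),\\
f_{\rm gate}=\Theta(U_1)\,U_2\,U_3,\qquad
f_{\rm clock}=\sum_{i=0}^T\Xi(t-i)\,(2\Theta(\bar x_i)-1),\qquad
f_j=w_j\sum_k\psi(2^{-j}t-k)\,\bar y_{j,k},
\end{gather*}
and $f=Mf_{\rm clock}+f_{\rm gate}+\sum_jf_j$, where $M$ is given by the next lemma. Write $\kappa_j(r)=1\wedge2^{-j}r$ for $r\in[0,\infty]$.

\begin{lemma}\label{lem:smooth}
There are universal constants $M,C\ge1$ such that, on $\Sset_0$: $|\partial_t(f_{\rm gate}+\sum_jf_j)|\le M-1$; $\sup f-\inf f\le CT$; $\nabla f$ is $C$-Lipschitz; and
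\begin{equation}\label{eq:fj}
\|\nabla f_j(s)\|\le C\sqrt{w_j},\qquad\|\nabla f_j(s)-\nabla f_j(s')\|\le C\sqrt{w_j}\,\kappa_j(\|s-s'\|).
\end{equation}
\end{lemma}
\begin{proof}
For given $t$ and $j$, at most four indices $k$ satisfy $|2^{-j}t-k|<2$. The function $f_j$ is linear in $y$, its gradient in $y_{j,k}$ is $\sqrt{w_j}\psi(2^{-j}t-k)\e_{j,k}$, and each derivative in $t$ brings a factor $2^{-j}$. Hence $|f_j|\le4w_j$, $|\partial_tf_j|\lesssim w_j$, $\|\nabla f_j\|\lesssim\sqrt{w_j}$ and $\|\nabla^2f_j\|\lesssim2^{-j}\sqrt{w_j}$ in operator norm. Since $\Sset_0$ is convex, this proves \eqref{eq:fj}. It also bounds $\sum_jf_j$, its derivative in $t$ and its Hessian.

The gradient of $U_1$ in $y_{j,k}$ is $\sqrt{w_j}\psi(2^{-j}t-k)\Psi'(\bar y_{j,k})\e_{j,k}$. Its Hessian in $y$ is block diagonal, with blocks of norm at most $\sup|\Psi''|$. As $\sum_jw_j=1$, the function $U_1$, its gradient and its Hessian are universally bounded. The same holds for $U_2$ and $U_3$, which have at most four non-zero terms, and hence for $f_{\rm gate}$. This defines $M$.

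Finally, $|f_{\rm clock}|\le T+1$. The Hessian of $f_{\rm clock}$ in $x$ is block diagonal with bounded blocks, and
\begin{equation}\label{eq:clock}
\partial_tf_{\rm clock}=\sum_{i=0}^T\chi(t-i)(2\Theta(\bar x_i)-1)
\end{equation}
has a bounded gradient, since at most two terms contribute. So $\nabla^2f_{\rm clock}$ is universally bounded.
\end{proof}

\begin{lemma}\label{lem:nonstat}
Let $\Pi$ be the projection on $\Sset_0$ and $\gamma\in(0,1]$. If $s\in\Sset_0$ and $\bar x_T\le1/8$, then $\|\Pi(s+\gamma\nabla f(s))-s\|^2\ge\gamma^2/72$.
\end{lemma}
\begin{proof}
The projection acts block by block. We start with one ball. Let $z\in\mathbb B$, let $\e$ be a unit vector with $\ps\e z\le1/2$, and let $\gamma'\ge\gamma$. Denote by $z^+$ the projection of $z+\gamma'\e$ on $\mathbb B$, and set $d=\|z^+-z\|$. From $\ps{z+\gamma'\e-z^+}{\e-z^+}\le0$ we get
\[
\gamma'(1/2-d)\le\gamma'(1-\ps\e{z^+})\le2d .
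\]
Therefore
\begin{equation}\label{eq:ball}
d\ge\gamma'/(4+2\gamma')\ge\gamma/6 .
\end{equation}

On $\Sset_0$, each of $f_{\rm clock}$, $\Theta(U_1)$, $U_2$, $U_3$ and $f_j$ is non-decreasing in each block value, and the three factors of $f_{\rm gate}$ are non-negative. Choose $i\in\{0,\dots,T-1\}$ with $t\in[i,i+1]$.

\emph{Case 1: $\bar x_i$ and $\bar x_{i+1}$ are both at least $1/2$.} Then $i+1\ne T$, so $t\le T-1$. By \eqref{eq:clock} and the choice of $M$, $\partial_tf\ge1$. The clock moves by at least $\gamma$.

\emph{Case 2: both are at most $1/4$.} Then $i\ne0$, so $t\ge1$, and $\partial_tf\le-1$. The clock again moves by at least $\gamma$.

\emph{Case 3: neither of the above, and $U_1\ge1/2$.} One of the two values exceeds $1/4$, so $\Theta(U_1)U_2\ge1$. There is also $l\in\{i,i+1\}$ with $\bar x_l<1/2$, and necessarily $l\ne0$. Differentiating $U_3$ gives $\partial f/\partial\bar x_l\ge1$. By \eqref{eq:ball}, $x_l$ moves by at least $\gamma/6$.

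\emph{Case 4: $U_1<1/2$.} Let $k_j=\lfloor2^{-j}t\rfloor$, so that $\psi(2^{-j}t-k_j)=1$. The levels with $\bar y_{j,k_j}\ge1/4$ have total weight at most $U_1<1/2$. For any other level, $\partial f/\partial\bar y_{j,k_j}\ge w_j$ because of $f_j$. Applying \eqref{eq:ball} to $y_{j,k_j}/\sqrt{w_j}$ shows that this key moves by at least $\sqrt{w_j}\gamma/6$. The squares of these displacements add up to at least $\gamma^2/72$.
\end{proof}

\subsubsection*{The weights and the oracle}

Let $\tilde\varphi\not\equiv0$ be a modulus as in A\ref{A:oracle}, and let $J\ge0$ be an integer. Let $\hat\varphi$ be the piecewise linear function which vanishes at $0$, equals $\tilde\varphi$ at $1,2,4,\dots,2^J$, and is constant afterwards. It is concave, non-decreasing, positive on $(0,\infty]$ and at most $\tilde\varphi$. Hence
\[
\hat\varphi=\sum_{j=0}^Jc_j\kappa_j,
\]
where $c_j\ge0$ is $2^j$ times the decrease of the slope at $2^j$. We keep the levels with $c_j>0$, and set
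\[
\Sigma_c=\sum_j2^{-j/2}c_j,\qquad w_j=2^{-j/2}c_j/\Sigma_c .
\]
Since $2^{-l/2}\kappa_j(2^l)=2^{-j/2}2^{-|l-j|/2}$, we have
\begin{equation}\label{eq:Sigma}
\sum_{l=0}^J2^{-l/2}\tilde\varphi(2^l)\le6\,\Sigma_c .
\end{equation}

A call with range $0$ returns $0$. A single draw with range $r\in(0,\infty]$ samples independent Bernoulli variables $I_j$ with parameters
\[
p_j=1\wedge\frac{C^2\,2^{-j/2}\kappa_j(r)}{\Sigma_c\,\hat\varphi(r)} .
\]
It returns $\nabla F(s)-\nabla F(s')$, or $\nabla F(s)$ if $r=\infty$, where
\[
F=Mf_{\rm clock}+f_{\rm gate}+\sum_j(I_j/p_j)f_j
\]
and the $I_j/p_j$ are treated as constants. A call with $m$ draws averages $m$ independent copies. This oracle is unbiased for $\nabla f$. The levels with $p_j=1$ add no variance, so by \eqref{eq:fj} the variance of one draw is at most
\[
\sum_{j:\,p_j<1}\frac{C^2w_j\kappa_j(r)^2}{p_j}\le\hat\varphi(r)\sum_jc_j\kappa_j(r)\le\tilde\varphi(r)^2 .
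\]
Thus A\ref{A:oracle} holds with modulus $\tilde\varphi$ and $C_b=0$. Moreover, whatever the range,
\begin{equation}\label{eq:rate}
\sum_j2^jw_jp_j\le\frac{C^2}{\Sigma_c^2\,\hat\varphi(r)}\sum_jc_j\kappa_j(r)=\frac{C^2}{\Sigma_c^2}.
\end{equation}

\begin{lemma}\label{lem:game}
Let $\mathsf N=\lfloor T\Sigma_c^2/(1024C^2)\rfloor$, let $n_{\rm b}$ be the number of blocks, and let $D\ge256(2\mathsf N+1)n_{\rm b}$. For any randomized algorithm using at most $\mathsf N$ draws, there is a choice of the hidden vectors for which the output satisfies $\bar x_T\le1/8$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Draw the hidden vectors independently and uniformly. We may assume that the algorithm sees each draw separately, and that it stops after at most $\mathsf N$ draws whatever answers it receives.

\emph{An ideal game.} We maintain a set of \emph{revealed} blocks. Initially, only the fictitious link $0$ is revealed. At each draw, once the $I_j$ are sampled, two rules are applied in turn.
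\begin{enumerate}
\item[(i)] For each query point, with clock $t$, reveal the keys $(j,k)$ such that $I_j=1$ and $|2^{-j}t-k|<2$.
\item[(ii)] For each query point, with clock $t$, reveal all the links $l$ with $|t-l|<2$, provided that one of them was revealed before this draw and that
\begin{equation}\label{eq:open}
\sum_{(j,k)\text{ revealed}}w_j\,1_{|2^{-j}t-k|<2}>1/4 .
\end{equation}
\end{enumerate}
The ideal answer is then computed like the true one, after replacing by $0$ the hidden vectors of the blocks which are still not revealed.

\emph{Comparison with the true game.} Call a query point, or the output, \emph{lucky} if some block which is not revealed when the point is chosen has value larger than $1/8$. We claim that, at a draw with no lucky point, the ideal answer is the true one. The functions $\Psi$, $\Theta$ and their derivatives vanish on $(-\infty,1/8]$. So the replacement changes neither the values nor the gradients of $f_{\rm clock}$, $U_1$ and $U_2$ at the query points. By (i), it does not change $I_j\nabla f_j$. If (ii) applies to a query point, the value and the gradient of $U_3$ are unchanged there too. If it does not apply, there are two possibilities. Either \eqref{eq:open} fails, so that $U_1\le1/4$ and $\Theta(U_1)$ vanishes with its gradient. Or all the links with $|t-l|<2$ have value at most $1/8$, so that $U_2$ vanishes with its gradient. In both cases $\nabla f_{\rm gate}=0$ before and after the replacement. This proves the claim. Consequently, when run with the same randomness, the two games have the same output unless a lucky point occurs in the ideal game.

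In the ideal game, neither the answers nor the two rules depend on the hidden vectors which are not revealed. Given the past, these vectors therefore remain independent and uniform. A point of $\mathbb B$ has at most $64$ coordinates larger than $1/8$. So a lucky point occurs with probability at most $64(2\mathsf N+1)n_{\rm b}/D\le1/4$.

\emph{Progress in the ideal game.} Define the score $\mathcal P=\sum_{(j,k)\text{ revealed}}2^jw_j$. A draw reveals at most eight keys of level $j$, and only if $I_j=1$. By \eqref{eq:rate}, the final score satisfies $\E\mathcal P\le8\mathsf NC^2/\Sigma_c^2\le T/128$.

By (ii), the revealed links always form an interval containing $0$. Suppose that link $T$ is revealed. Then every $l\in\{1,\dots,T\}$ was revealed by a point satisfying \eqref{eq:open} and $|t-l|<2$. The keys counted in \eqref{eq:open} at that time satisfy $|l-k2^j|<2+2^{j+1}\le2^{j+2}$. At the end of the game we thus have
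\[
\sum_{(j,k)\text{ revealed}}w_j\,1_{|l-k2^j|<2^{j+2}}>1/4,\qquad l=1,\dots,T .
\]
Summing over $l$ gives $8\mathcal P\ge T/4$. By the Markov inequality, this has probability at most $1/4$.

Hence, with probability at least $1/2$, no point is lucky and link $T$ is not revealed. The true output then satisfies $\bar x_T\le1/8$. This holds on average over the hidden vectors, and so for one choice of them.
\end{proof}

\subsubsection*{Conclusion}

Set $a=13\sqrt\epsilon$, $\lambda=Ca/L$ and $T=\lfloor L\Phi_0/(Ca)^2\rfloor$. If $c\le(13C)^{-2}$, then $T\ge1$. Apply the construction with $\tilde\varphi(r)=\varphi(\lambda r)/a$. By Lemma~\ref{lem:phi} and \eqref{eq:Sigma}, we can choose $J$ so large that $\Sigma_c\ge\sqrt\lambda\,\I(\lambda)/(12a)$. Take $D$ as in Lemma~\ref{lem:game}, and set
\[
\Sset=\lambda\Sset_0,\qquad W(s)=-a\lambda f(s/\lambda),\qquad\h_i(s)=a\nabla f(s/\lambda),
\]
with the oracle rescaled in the same way. By Lemma~\ref{lem:smooth}, $\h_i$ is $L$-Lipschitz and the initial gap is at most $a\lambda CT\le\Phi_0$. The rescaled oracle has modulus $\varphi$. Letting the hidden vectors vary gives the finite family of the first statement.

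A step size $\gamma\le1/L$ for $W$ corresponds to the step size $\gamma a/\lambda\le1$ for $f$. By Lemmas~\ref{lem:nonstat} and~\ref{lem:game}, an algorithm with at most $T\Sigma_c^2/(1024C^2)$ draws has $\E[\Delta^\star_\gamma(\hat s)]\ge a^2/144>\epsilon$ on one problem of the family. Finally, by Lemma~\ref{lem:phi},
\[
T\Sigma_c^2\ge\frac{L\Phi_0}{2C^2a^2}\cdot\frac{\lambda\,\I(\lambda)^2}{144a^2}=\frac{\Phi_0\,\I(\lambda)^2}{288\,Ca^3}\ge\frac{\Phi_0\,\I(\sqrt\epsilon/L)^2}{288\cdot13^4\,C^2\,\epsilon^{3/2}} .
\]
The second statement follows for a small enough universal constant $c$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{sec:proof:minimax}

Apply Theorem~\ref{th:upper}, where $N\le n$, $m_\epsilon=1$ and $\rho=\sqrt\epsilon/(4L)$. By Lemma~\ref{lem:phi}, $\I(\rho)\le2\I(\sqrt\epsilon/L)$. Since $\I$ is positive and non-increasing, the term $\sigma^2/\epsilon$ is dominated by the last term for small $\epsilon$. This gives the upper bounds.

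For the lower bounds, exact oracles satisfy A\ref{A:oracle}, and one call is simulated by two exact component queries. When $g=0$, $\Delta^\star_\gamma=\|\nabla W\|^2$. By the Markov inequality, the theorem of \citet{PTJ} applies with $\delta=p_0/2$ and $\epsilon'=\epsilon/\delta$. It bounds the number of calls from below, hence also the number of draws. Theorem~\ref{th:lower} provides the remaining term. \qed

\appendix
\section{The condition A\ref{A:oracle} for coupled Markov chains}\label{app}

We prove Proposition~\ref{prop:mcmc}. The bound on $V$ follows from $\|\h_i\|\le H_\star$. By A\ref{A:mcmc}-b) with $s=s'$, we have $\|P_{s,i}^lH_{s,i}(z)-P_{s,i}^lH_{s,i}(z')\|\le2H_\star\varrho^l$. Integrating $z'$ with respect to $\pi_{s,i}$ gives $\|P_{s,i}^lH_{s,i}(z)-\h_i(s)\|\le2H_\star\varrho^l$.

Fix a call $(i,s,s',m)$ with range $r$. Set $D_l=H_{s,i}(Z_l)-H_{s',i}(Z'_l)$, $\bar D=\h_i(s)-\h_i(s')$ and $Y_l=D_l-\bar D$. Each coordinate of $(Z_l,Z_l')$ is a Markov chain for the filtration $(\mathcal G_l)$ of the pair. Therefore
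\begin{equation}\label{eq:mix}
\|\E[Y_{l+u}\mid\mathcal G_l]\|\le4H_\star\varrho^u,\qquad l,u\ge0 .
\end{equation}

{\bf The bias.} By \eqref{eq:mix} with $l=0$, the bias of \eqref{eq:mcmc} is at most $m^{-1}\sum_{u>m}4H_\star\varrho^u\le C_b(m)/m$.

{\bf The Lipschitz property.} Since $Z_0=Z_0'$, an induction based on A\ref{A:mcmc}-b) gives $\PP(Z_l\ne Z_l')\le L_Pr/(1-\varrho)$. Hence $\E\|D_l\|\le Lr\wedge2H_\star$. By \eqref{eq:mix}, $\E D_l\to\bar D$, so $\|\bar D\|$ satisfies the same bound. This proves A\ref{A:L}, and shows that $\E\|Y_l\|\le2(Lr\wedge2H_\star)$.

{\bf The fluctuations.} By \eqref{eq:mix}, $|\E\ps{Y_l}{Y_{l+u}}|\le4H_\star\varrho^u\,\E\|Y_l\|$. Consequently,
\[
\E\Big\|\frac1m\sum_{l=m+1}^{2m}Y_l\Big\|^2\le\frac2m\cdot\frac{4H_\star}{1-\varrho}\cdot2(Lr\wedge2H_\star)=\frac{\varphi(r)^2}m .
\]
This suffices, because $n^{-1}\sum_i\E\|\xi_i-\mu\|^2\le n^{-1}\sum_i\E\|\xi_i\|^2$. For a call $(i,s,m)$, the bounds on the bias and on the fluctuations are obtained in the same way with $Y_l=H_{s,i}(Z_l)-\h_i(s)$, whose norm is at most $2H_\star$. Finally, $\varphi$ is bounded, non-decreasing and concave. \qed

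\end{document}
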